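\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bX}{\bm{X}}
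\newcommand{\bY}{\bm{Y}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bth}{\bm{\theta}}

\title{The Cost of a Possibly Harmful Low-Fidelity Model\\ in Derivative-Free Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-fidelity (LF) simulator can guide the optimization of a high-fidelity (HF) objective in one region and mislead it in another. We study what this uncertainty costs. Both objectives have $L$-Lipschitz gradients on $\R^d$, the HF objective is bounded below, and only function values are observed, with sub-Gaussian noise that is independent across calls. No closeness between the objectives is assumed. Let $U\ge1$, of order $\eps^{-4}$, be the number of HF calls that estimate one value to accuracy $\eps^2/L$. Let the \emph{harm} $m$ count the levels of the HF objective, at resolution $\eps^2/L$, at which the LF gradient somewhere fails a weak alignment condition, essentially a cosine of $d^{-1/2}$ with the HF gradient. We give a solver that does not know $m$ and, with high probability, returns an $\eps$-stationary point after $\widetilde{\mcO}((d+md^2)U)$ HF calls. A harmless LF model thus lowers the worst-case HF cost from order $d^2\eps^{-6}$ to order $d\eps^{-4}$. One ingredient is a stationarity test whose cost is nearly linear in $d$. For Gaussian noise we prove matching lower bounds. A solver that is correct for all LF models needs order $dU$ HF calls on \emph{every} problem whose smoothness and initial gap leave some slack. If $m$ exceeds an absolute constant and $d\gtrsim m\log(dU)$, every solver needs order $md^2U$ HF calls on some problem of harm at most $m$.
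\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d} f^h(\bx)=\E[F^h(\bx,\xi)],
\end{equation}
where $f^h$ is smooth, nonconvex and bounded below, and is accessible only through an expensive high-fidelity (HF) simulator $F^h$. A cheaper low-fidelity (LF) simulator $F^\ell$ with mean $f^\ell$ is also available. The goal is an \emph{$\eps$-stationary point}, that is, a point with $\|\nabla f^h(\bx)\|\le\eps$.

Ha and Mueller~\cite{ha2024bf} observe that the LF function may be a \emph{harmful source}. They ask when it should be used and how many samples of each fidelity are needed. Their solver, ASTRO-BFDF, follows the LF model while HF estimates confirm its steps, and otherwise builds an HF model. It also uses the LF output as a control variate. Their analysis, which addresses almost sure convergence, gives no cost bound, and the extension in~\cite{ha2025mf} is evaluated numerically. Two of their observations motivate this paper: global correlation is a poor guide to the usefulness of an LF model, and assessing that usefulness consumes budget. We ask two quantitative questions.
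\begin{enumerate}
\item[Q1.] How many HF calls does it take to exploit a helpful LF model without being told that it is helpful?
\item[Q2.] How does this number grow when the LF model is helpful during only part of the descent?
\end{enumerate}

We first recall the single-fidelity benchmark and the existing guarantees for LF models.

\subsection{Single-fidelity Complexity}
Let $\nabla f^h$ be $L$-Lipschitz and let the initial optimality gap be at most $\Delta$. At a point that is not $\eps$-stationary, a gradient step gains order $\eps^2/L$. Hence order $K=L\Delta/\eps^2$ steps suffice. With noise of scale $\tau$, estimating one function value to accuracy $\eps^2/L$ takes order $U=\tau^2L^2/\eps^4$ calls, and a finite-difference gradient takes order $d^2U$ calls. The total, $d^2KU$, is of order $d^2\eps^{-6}$.

The exponent $6$ also appears in the sample complexity of the trust region method ASTRO-DF~\cite{shashaani2018,ha2024complexity}. It can be lowered when common random numbers are used across design points and the sample paths are regular~\cite{ha2024complexity,dzahini2026}. We do not assume such structure. Shamir~\cite{shamir2013} showed that a factor $d^2$ is unavoidable with noisy values, already for convex problems. For nonconvex problems in high dimension, lower bounds are known for exact gradients~\cite{carmon2020}, stochastic gradients~\cite{arjevani2023} and exact function values~\cite{xia2026}.

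\subsection{Guarantees for Low-fidelity Models}
Trust region model management~\cite{alexandrov1998} secures convergence by correcting the LF model and checking each trial step against the HF function. Complexity bounds for proxy-based methods~\cite{chayti2022,woodworth2023} assume gradient oracles and a known global bound on the Hessian of $f^h-f^\ell$. Derivative-free methods that use a surrogate for directions~\cite{cheng2021} or for line searches~\cite{cheng2025} query the HF function at every iteration. Control variates~\cite{peherstorfer2016} reduce $U$ but leave the factor $d^2K$ unchanged.

In global optimization, Mikkola et al.~\cite{mikkola2023} limit the damage that an unreliable source can do to Bayesian optimization. De Montbrun and Gerchinovitz~\cite{montbrun2023} give instance-dependent bounds for certified Lipschitz optimization when the accuracy of each fidelity is known. None of these results bounds the cost of~\eqref{eq:problem} by the extent to which an arbitrary LF model misleads. Seeking such a bound follows the viewpoint of algorithms with predictions~\cite{lykouris2021}.

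\subsection{Summary of Results and Insight}
We measure an LF model by its \emph{harm} $m$ (Definition~\ref{def:harm}). This is the number of objective levels, at resolution $\eps^2/L$, that contain a point where the LF gradient is poorly aligned with a non-negligible HF gradient. Always $0\le m\le\lceil K\rceil$. The results below assume Lipschitz gradients, sub-Gaussian noise that is independent across calls, and $U\ge1$. The lower bounds use Gaussian noise.
\begin{enumerate}
\item[(a)] We propose a lazily verified solver, LV-BFDF, which needs $\widetilde{\mcO}((d+md^2)U)$ HF calls without knowing $m$ (Theorem~\ref{thm:upper}). The alignment it requires is a cosine of $d^{-1/2}$, about that of a random direction with the correct orientation.
\item[(b)] For Q1, we show that stationarity can be tested with $\widetilde{\mcO}(dU)$ HF calls, although a gradient estimate takes order $d^2U$ (Proposition~\ref{prop:test}). Conversely, a solver that is correct for all LF models needs order $dU$ HF calls on every problem with some slack in $L$ and $\Delta$ (Theorem~\ref{thm:instance}). So LV-BFDF is optimal, up to logarithms, on each such problem with $m=0$.
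\item[(c)] For Q2, order $md^2U$ HF calls are necessary in the worst case, even if $m$ is known. This holds for $m$ between an absolute constant and $K$, when $d\gtrsim m\log(dU)$ (Theorem~\ref{thm:harm}).
\item[(d)] Accurate function values do not replace alignment. The bound in (c) persists with $\sup|f^h-f^\ell|=\mcO(\eps^2/L)$, unless the number of LF calls is exponential in $d/m$.
\end{enumerate}

The solver does not check LF steps one at a time. It follows the LF model for as long as a doubling search permits, and then bisects to find a place where the HF function stops decreasing. Such a place is either nearly stationary or close to a misleading point. The test tells the two cases apart, and an HF gradient is computed only in the second.

\section{Preliminaries}
This section fixes the model and collects the standard facts used later.

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The symbols $C,C_1,c_0,\dots$ and the constants in $\mcO(\cdot)$ are absolute. The notation $\widetilde{\mcO}$ also hides logarithmic factors. A random variable $E$ is \emph{$s$-sub-Gaussian} if $\E e^{\lambda E}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. It then has mean zero, variance at most $s^2$, and $\Prob\{|E|>u\}\le2e^{-u^2/(2s^2)}$.

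\subsection{Key Definitions}
Fix a starting point $\bx_0$, a tolerance $\eps>0$ and an alignment level $\gamma\in(0,1]$.

\begin{definition}[misleading points and harm]\label{def:harm}
The LF function is \emph{aligned} at $\bx$ if
\begin{equation}\label{eq:aligned}
\ip{\nabla f^\ell(\bx)}{\nabla f^h(\bx)}\ \ge\ \gamma\,\|\nabla f^h(\bx)\|\max\{\|\nabla f^\ell(\bx)\|,\eps/4\}.
\end{equation}
A point $\bx$ is \emph{misleading} if $f^h(\bx)\le f^h(\bx_0)$, $\|\nabla f^h(\bx)\|>\eps/4$, and~\eqref{eq:aligned} fails. The \emph{harm} $m$ is the least number of closed intervals of length $\eps^2/L$ that cover the set $\{f^h(\bx):\bx\text{ is misleading}\}$.
\end{definition}

Unless the LF gradient is very small, \eqref{eq:aligned} says that the cosine between the two gradients is at least $\gamma$. It places no restriction on $f^h-f^\ell$ or on its curvature. For example, $m=0$ if $f^\ell=\phi\circ f^h$ with $\phi'\ge\gamma$, or if $\|\nabla f^\ell-\nabla f^h\|\le\frac{1-\gamma}{1+\gamma}\|\nabla f^h\|$ everywhere. If alignment fails only while $f^h$ lies in an interval of length $\Delta'>0$, then $m\le\lceil L\Delta'/\eps^2\rceil$.

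\begin{definition}[solvers]\label{def:solver}
A \emph{problem} is a pair $(f^h,f^\ell)$ satisfying Assumption~\ref{as:fn} below. A \emph{solver} is a possibly randomized procedure that makes calls adaptively and may stop and return a point. It is \emph{$\delta$-sound} if, on every problem, it returns an $\eps$-stationary point with probability at least $1-\delta$. A budget \emph{suffices} for a solver on a problem if, with probability at least $2/3$, the solver stops within that budget and returns an $\eps$-stationary point.
\end{definition}

\subsection{Standing Assumptions}

\begin{assumption}[functions]\label{as:fn}
The gradients of $f^h$ and $f^\ell$ are $L$-Lipschitz on $\R^d$, and $f^h(\bx_0)-\inf f^h\le\Delta$, where $\Delta\ge\eps^2/L$.
\end{assumption}

As in~\cite{ha2024bf}, the two simulators can be run on a common seed. We count such a paired run as one HF call.

\begin{assumption}[noise]\label{as:noise}
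An HF call at $\bx$ returns $F^h=f^h(\bx)+E^h$ and $F^\ell=f^\ell(\bx)+E^\ell$. An LF call returns $F^\ell$ only. Every call uses a fresh, independent seed. For known constants $c\in[-1,1]$ and $\tau,\sigma\ge\eps^2/L$, and at every $\bx$, the variable $E^h-cE^\ell$ is $\tau$-sub-Gaussian and $E^\ell$ is $\sigma$-sub-Gaussian.
\end{assumption}

The choice $c=0$ means that no control variate is used. By \emph{Gaussian noise} we mean $E^\ell=\sigma Z_1$ and $E^h=c\sigma Z_1+\tau Z_2$, with independent standard normal $Z_1,Z_2$. In that case $\tau^2$ is the HF variance multiplied by one minus the squared correlation of the outputs. We write
\[
K=\frac{L\Delta}{\eps^2},\qquad U^h=\frac{\tau^2L^2}{\eps^4},\qquad U^\ell=\frac{\sigma^2L^2}{\eps^4}.
\]
All three are at least one, and $U^h$ is the quantity called $U$ in Section~\ref{sec:intro}.

Replacing $f^q(\bx)$ by $(L/\eps^2)f^q(\bx_0+\eps\bx/L)$ for $q\in\{h,\ell\}$ preserves the harm and gives
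\begin{equation}\label{eq:units}
L=\eps=1,\qquad \bx_0=\bm0,\qquad\Delta=K,\qquad\tau^2=U^h,\qquad\sigma^2=U^\ell.
\end{equation}
Theorems are stated in the original units. Algorithms, lemmas, the proposition and all proofs use the units~\eqref{eq:units}.

\subsection{Useful Results}

\begin{lemma}[standard inequalities]\label{lem:std}
Let $\bb$ be uniform on the unit sphere of $\R^n$, where $n\ge2$.
\begin{enumerate}
\item[(a)] (Poincar\'e~\cite{ledoux2001}) If $\psi$ is $C^1$ and $\|\nabla\psi\|\le r$ on the sphere, then $\Var\psi(\bb)\le r^2/(n-1)$.
\item[(b)] (Spherical caps~\cite{ball1997}) For a unit vector $\bu$ and $s\ge0$, $\Prob\{\ip{\bb}{\bu}>s\}\le e^{-ns^2/2}$.
\item[(c)] (Efron--Stein~\cite{boucheron2013}) If $\Psi$ is a square-integrable function of independent variables, then $\Var\Psi\le\sum_i\E\Var_i\Psi$, where $\Var_i$ is the variance over the $i$th variable alone.
\item[(d)] (Hoeffding~\cite{boucheron2013}) Among $\lceil8\log(1/\delta')\rceil$ independent trials that each fail with probability at most $1/4$, the probability that at least half fail is at most $\delta'$.
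\item[(e)] (Change of measure, see~\cite{kaufmann2016}) If $\Prob'(A)\le\delta$, then $\mathrm{KL}(\Prob\,\|\,\Prob')\ge\Prob(A)\log(1/\delta)-\log2$.
\end{enumerate}
\end{lemma}

\section{Lazily Verified Bi-fidelity Optimization}
The solver has three parts: estimates of values and gradients, a stationarity test, and a search along the LF descent path. We describe them in this order.

\subsection{Sampling for Values and Gradients}
For $s\in(0,1]$ let $n=\lceil2\tau^2/s^2\rceil$ and $v=\lceil2\sigma^2/s^2\rceil$. From $n$ HF calls and $v$ further LF calls at $\bx$, form the bi-fidelity Monte Carlo estimate
\[
\widetilde F^h(\bx;s)=\frac1n\sum_{i=1}^n(F^h_i-cF^\ell_i)+\frac cv\sum_{j=n+1}^{n+v}F^\ell_j .
\]
Let $\widetilde F^\ell(\bx;s)$ be the mean of $v$ LF calls. Both estimates have $s$-sub-Gaussian errors. We say that a routine has \emph{size} $S$ if it makes $\mcO(SU^h)$ HF calls and $\mcO(SU^\ell)$ LF calls. Routines applied to $f^\ell$ make no HF calls.

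For $r\in(0,1]$ and $\|\bu\|\le1$, define the central difference and its estimate by
\[
\mcD^q(\bu)=\frac{f^q(\bx+r\bu)-f^q(\bx-r\bu)}{2r},\qquad
\widetilde{\mcD}^q(\bu;s)=\frac{\widetilde F^q(\bx+r\bu;rs)-\widetilde F^q(\bx-r\bu;rs)}{2r}.
\]
The estimate has $s$-sub-Gaussian error and size $(rs)^{-2}$. Every estimate uses new calls.

The routine $\textsc{Value}(\bx,\kappa,\delta')$ returns $\widetilde F^h(\bx;\kappa/\sqrt{2\log(2/\delta')})$.

The routine $\textsc{Grad}^q(\bx,\eta,\delta')$ sets $r=\eta/12$ and computes $\lceil8\log(1/\delta')\rceil$ independent copies of $\sum_{i=1}^d\widetilde{\mcD}^q(\bb_i;r/\sqrt d)\,\bb_i$. Each copy uses its own uniformly random orthonormal basis $\bb_1,\dots,\bb_d$. The routine returns a copy that is within $8r$ of more than half of the copies, or the first copy if there is none. Random orthogonal differences~\cite{kozak2023} and this selection rule~\cite{nemirovski1983} are both known.

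\subsection{A Stationarity Test of Nearly Linear Cost}
In linear models, the norm of a signal can be estimated from fewer samples than the signal itself~\cite{kong2018}. Algorithm~\ref{alg:test} obtains a saving of this kind for the gradient of a smooth function. It first measures each directional derivative to an accuracy comparable to $\eps$, which is far too coarse to recover the gradient. The measurements are rounded to random signs, which define a direction $\bv$ that is slightly tilted toward the gradient. A single accurate difference along $\bv$ then measures the tilt.

The difficulty is that the signal along $\bv$ is of order $d^{-1/2}$, while the bias of a central difference can be of constant order. Lemma~\ref{lem:diff} shows that the independent signs reduce this bias to order $d^{-1/2}$ as well.

\begin{algorithm}[htp]
\caption{$\textsc{Certify}(\bx,\delta')$}\label{alg:test}
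\begin{algorithmic}[1]
\STATE Set $r=1/100$, $J=10^4$, $s_1=(2\log(200dJ))^{-1/2}$ and $s_2=1/(2\sqrt d)$.
\FOR{each of $\lceil8\log(1/\delta')\rceil$ independent rounds}
\STATE Draw a uniformly random orthonormal basis $\bb_1,\dots,\bb_d$.
\FOR{$j=1,\dots,J$}
\STATE Compute $Y_{ij}=\widetilde{\mcD}^h(\bb_i;s_1)$ for $i=1,\dots,d$.
\STATE Draw independent signs $\chi_{ij}\in\{-1,1\}$ with means $\max\{-1,\min\{1,Y_{ij}/4\}\}$.
\STATE Set $\bv_j=d^{-1/2}\sum_i\chi_{ij}\bb_i$ and $Z_j=4\sqrt d\,\widetilde{\mcD}^h(\bv_j;s_2)$.
\ENDFOR
\STATE Vote to reject if $\max_{i,j}|Y_{ij}|>2$ or $J^{-1}\sum_jZ_j>0.6$. Otherwise vote to accept.
\ENDFOR
\STATE Accept if more than half of the votes accept, and reject otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Bi-fidelity Search with Lazy Verification}
Algorithm~\ref{alg:main} is the solver. Its LF path is generated only as far as the search requires, and is stored. Each value $\widetilde F_t$ is computed at most once per iteration. The $i$th call to any of the routines \textsc{Value}, \textsc{Grad} and \textsc{Certify} uses $\delta'=\delta/(2i^2)$, and we omit this argument.

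Postponing the acceptance test recalls the watchdog technique~\cite{chamberlain1982}. Bisection on function values is also used to find stationary points in one dimension~\cite{chewi2023}. Here the LF model supplies the curve along which to bisect.

\begin{algorithm}[htp]
\caption{LV-BFDF}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Alignment level $\gamma\in(0,1]$ and failure probability $\delta\in(0,1)$.
\STATE Set $\bX_0=\bx_0$, $p=\lceil1/(2\gamma)\rceil$, $\beta=1/(16p)$ and $\kappa=\gamma/1024$.
\FOR{$k=0,1,2,\dots$}
\STATE Define the LF path by $\bY_0=\bX_k$ and $\bY_{i+1}=\bY_i-\beta\bG_i/\|\bG_i\|$, where $\bG_i=\textsc{Grad}^\ell(\bY_i,\gamma/16)$ and $\bm0/0=\bm0$.
\STATE Let $\bW_t=\bY_{pt}$ and $\widetilde F_t=\textsc{Value}(\bW_t,\kappa/2)$. Say that $t$ \emph{passes} if $\widetilde F_t\le\widetilde F_0-2\kappa t$.
\STATE Check $t=1,2,4,\dots$ until an index $t^+$ does not pass, and set $t^-=\lfloor t^+/2\rfloor$.
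\WHILE{$t^+-t^->1$}
\STATE Check $t=(t^-+t^+)/2$. Set $t^-=t$ if it passes, and $t^+=t$ otherwise.
\ENDWHILE
\STATE Set $t_k=t^-$ and $\bX^s_k=\bW_{t_k}$.
\STATE If $\textsc{Certify}(\bX_k^s)$ accepts, \textbf{return} $\bX^s_k$.
\STATE \label{step:hf} Take the HF step $\bX_{k+1}=\bX^s_k-\textsc{Grad}^h(\bX^s_k,1/8)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
We state the upper bound and the two lower bounds, and then prove them in turn.

\subsection{Main Results}

\begin{theorem}[upper bound]\label{thm:upper}
Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold, let $m$ be the harm at level $\gamma$, and set $\Lambda=\log(4dK/(\gamma\delta))$. With probability at least $1-\delta$, LV-BFDF returns an $\eps$-stationary point after at most $12m$ HF steps, having made at most
\begin{equation}\label{eq:upper}
C\bigl[(m+1)(d+\gamma^{-2})\Lambda^2+md^2\Lambda\bigr]U^h\ \text{ HF calls}\qquad\text{and}\qquad C\gamma^{-6}d^2K\Lambda^2U^\ell\ \text{ LF calls}.
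\end{equation}
In particular, for $\gamma\ge d^{-1/2}$ the number of HF calls is $\mcO((d+md^2)U^h\Lambda^2)$.
\end{theorem}

The solver uses neither $m$ nor $\Delta$. The first term in~\eqref{eq:upper} is the HF cost of assessing the LF model. For $\gamma\ge d^{-1/2}$ and $m\ge1$ it is $\mcO(\Lambda/d)$ times the second term, which pays for the HF steps. Since $m\le\lceil K\rceil$, even the most harmful LF model then leaves the HF cost at $\widetilde{\mcO}(d^2KU^h)$.

The next theorem shows that the term $dU^h$ cannot be avoided, even on an individual problem with a perfect LF model.

\begin{theorem}[cost of soundness]\label{thm:instance}
Let the noise be Gaussian and $\delta\le1/16$. Consider any problem in which $\nabla f^h$ is $(L/2)$-Lipschitz and $f^h(\bx_0)-\inf f^h\le\Delta-2048\,\eps^2/L$. If $N$ HF calls, with unlimited LF calls, suffice for a $\delta$-sound solver on this problem, then
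\[
N\ \ge\ 2^{-20}\,d\,U^h\log(1/\delta).
\]
\end{theorem}

The last theorem applies to all solvers, sound or not, including those that know $m$.

\begin{theorem}[cost of harm]\label{thm:harm}
There are absolute constants $m_0\ge2048$ and $C,c_0>0$ such that the following statements hold for Gaussian noise, every $\gamma\in(0,1]$ and every solver.
\begin{enumerate}
\item[(a)] Let $m$ be an integer with $m_0\le m\le K$, and let $d\ge Cm\log(2dU^h)$. On some problem of harm at most $m$, a budget of $c_0md^2U^h$ HF calls and unlimited LF calls does not suffice.
\item[(b)] If, in addition, the solver makes at most $N^\ell$ LF calls and $d\ge Cm\log(2dU^h+N^\ell)$, the problem in (a) can be chosen with $\sup|f^h-f^\ell|\le C\eps^2/L$.
\item[(c)] Let $c=1$, $K\ge m_0$ and $d\ge CK\log(2dU^\ell)$. On some problem with $f^\ell=f^h$, and hence of harm zero, a budget of $c_0Kd^2U^\ell$ calls of either kind in total does not suffice.
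\end{enumerate}
\end{theorem}

Together, the three theorems determine the total simulation cost in high dimension.

\begin{corollary}[total cost]\label{cor:total}
Let HF and LF calls have prices $w^h\ge w^\ell>0$. Let the noise be Gaussian with $c=1$, and suppose that $\delta\le1/16$, $K\ge m_0$ and $d\ge CK\log(2d\max\{U^h,U^\ell\})$. Let $m=0$ or $m_0\le m\le K$. Up to a factor $\mcO(\gamma^{-6}\Lambda^2)$, the least budget that suffices for some $\delta$-sound solver on all problems of harm at most $m$ is
\[
w^h(d+md^2)\,U^h+w^\ell d^2K\,U^\ell .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. A budget $B$ buys at most $B/w^h$ HF calls and at most $B/w^\ell$ calls in total. The lower bound is therefore a consequence of Theorem~\ref{thm:instance} with $f^h=f^\ell=0$, Theorem~\ref{thm:harm}(a) if $m\ge m_0$, and Theorem~\ref{thm:harm}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
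We begin with the bias of central differences. Part (c) of the next lemma is the key to the test.

\begin{lemma}\label{lem:diff}
Fix $q\in\{h,\ell\}$, $\bx$ and $r$. Put $\bg=\nabla f^q(\bx)$ and $\mcR(\bu)=\mcD^q(\bu)-\ip{\bg}{\bu}$.
\begin{enumerate}
\item[(a)] The function $\mcR$ is odd, and $\nabla\mcR$ is $r$-Lipschitz. On the unit ball, $\|\nabla\mcR\|\le r$ and $|\mcR|\le r$.
\item[(b)] For a uniformly random orthonormal basis, $\E\sum_i\mcR(\bb_i)^2\le2r^2$.
\item[(c)] Fix an orthonormal basis. Let $\chi_1,\dots,\chi_d$ be independent signs with mean vector $\bmu$, and let $\bv=d^{-1/2}\sum_i\chi_i\bb_i$. Then
\[
|\E\mcR(\bv)|\le\frac{2r\|\bmu\|}{\sqrt d}\qquad\text{and}\qquad\Var\mcR(\bv)\le\frac{4r^2}{d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Oddness is clear, and $\nabla\mcR(\bu)=\frac12(\nabla f^q(\bx+r\bu)+\nabla f^q(\bx-r\bu))-\bg$. This gives (a).

By oddness, $\E\mcR(\bb_i)=0$. For $d\ge2$, Lemma~\ref{lem:std}(a) bounds the expected sum in (b) by $r^2d/(d-1)\le2r^2$. For $d=1$ we use $|\mcR|\le r$.

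For (c), write $\Psi(\bchi)=\mcR(\bv)$. Let $\partial_i\Psi(\bchi)$ be half the difference between the values of $\Psi$ with $\chi_i$ set to $1$ and to $-1$. Then
\[
\partial_i\Psi(\bchi)=\frac12\int_{-1/\sqrt d}^{1/\sqrt d}\ip{\nabla\mcR(\bv+(s-\chi_i/\sqrt d)\bb_i)}{\bb_i}\,ds .
\]
By (a), this differs from $d^{-1/2}\ip{\nabla\mcR(\bv)}{\bb_i}$ by at most $r/d$. Hence, for every $\bchi$,
\begin{equation}\label{eq:discrete}
\Bigl(\sum_i(\partial_i\Psi(\bchi))^2\Bigr)^{1/2}\le\frac r{\sqrt d}+\sqrt d\cdot\frac rd=\frac{2r}{\sqrt d}.
\end{equation}
Since $\Var_i\Psi=(1-\mu_i^2)(\partial_i\Psi)^2$, Lemma~\ref{lem:std}(c) gives the variance bound.

The mean $\E\Psi$ is a multilinear function of $\bmu\in[-1,1]^d$, with partial derivatives $\E\,\partial_i\Psi$. By~\eqref{eq:discrete} and Jensen's inequality, it is $(2r/\sqrt d)$-Lipschitz. It vanishes at $\bmu=\bm0$ because $\Psi$ is odd. This gives the bound on the mean.
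\end{proof}

\begin{lemma}\label{lem:routines}
Let $\kappa,\eta\in(0,1]$ and $\delta'\le1/2$. With probability at least $1-\delta'$, $\textsc{Value}(\bx,\kappa,\delta')$ is within $\kappa$ of $f^h(\bx)$. With probability at least $1-\delta'$, $\textsc{Grad}^q(\bx,\eta,\delta')$ is within $\eta$ of $\nabla f^q(\bx)$. The two routines have sizes $\kappa^{-2}\log(2/\delta')$ and $d^2\eta^{-4}\log(2/\delta')$.
\end{lemma}

\begin{proof}
The claim for \textsc{Value} is the sub-Gaussian tail bound. By Lemma~\ref{lem:diff}(b), each copy in \textsc{Grad} has mean squared error at most $2r^2+d(r/\sqrt d)^2=3r^2$. It is thus within $4r$ of the gradient with probability at least $13/16$. By Lemma~\ref{lem:std}(d), with probability at least $1-\delta'$, more than half of the copies are that accurate. In this case every accurate copy satisfies the selection rule. Every copy that satisfies the rule is within $8r$ of an accurate one, and so within $12r=\eta$ of the gradient. Each copy uses $d$ differences of size $d/r^4$.
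\end{proof}

We now show that Algorithm~\ref{alg:test} separates small gradients from large ones.

\begin{proposition}[stationarity test]\label{prop:test}
Let Assumptions~\ref{as:fn} and~\ref{as:noise} hold and $\delta'\le1/2$. With probability at least $1-\delta'$, $\textsc{Certify}(\bx,\delta')$ accepts if $\|\nabla f^h(\bx)\|\le1/2$ and rejects if $\|\nabla f^h(\bx)\|>1$. Its size is $d\log(2d)\log(2/\delta')$.
\end{proposition}

\begin{proof}
A round uses $dJ$ differences of size $\mcO(\log(2d))$ and $J$ differences of size $\mcO(d)$, which gives the size bound. By Lemma~\ref{lem:std}(d), it remains to show that a round votes incorrectly with probability at most $1/4$.

Put $\bg=\nabla f^h(\bx)$, $G=\|\bg\|$, $g_i=\ip{\bg}{\bb_i}$ and $a_i=\mcD^h(\bb_i)=g_i+\mcR(\bb_i)$. By Lemma~\ref{lem:diff}(b) and Markov's inequality,
\begin{equation}\label{eq:goodbasis}
\sum_i(a_i-g_i)^2\le(5r)^2
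\end{equation}
except with probability $0.08$. Condition on a basis that satisfies~\eqref{eq:goodbasis}. The choice of $s_1$ gives
\begin{align}
\Prob\{|Y_{ij}-a_i|>1\}&\le\frac1{100dJ},\label{eq:tail1}\\
\E(|Y_{ij}-a_i|-1)_+&\le\int_1^\infty2e^{-u^2/(2s_1^2)}du\le2s_1^2e^{-1/(2s_1^2)}\le\frac r{\sqrt d}.\label{eq:tail2}
\end{align}
By~\eqref{eq:tail1}, except with probability $0.01$, every $Y_{ij}$ is within $1$ of $a_i$. On this event, the first rejection criterion is met if some $|a_i|>3$. It is not met if $G\le1/2$, because then $|a_i|\le1/2+r$ for all $i$.

It remains to treat the second criterion when $\max_i|a_i|\le3$. We condition only on the basis. For each $j$, the signs $\chi_{1j},\dots,\chi_{dj}$ are independent. Their means $\mu_i$ do not depend on $j$, and $|4\mu_i-a_i|\le r/\sqrt d$ by~\eqref{eq:tail2}. With~\eqref{eq:goodbasis} this gives $\sum_i(4\mu_i-g_i)^2\le(6r)^2$.

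The variables $Z_j$ are independent and identically distributed, and
\[
Z_j=4\sum_ig_i\chi_{ij}+4\sqrt d\,\mcR(\bv_j)+4\sqrt d\,E_j,
\]
where $E_j$ is $s_2$-sub-Gaussian given $\bv_j$. Lemma~\ref{lem:diff}(c) yields
\[
|\E Z_j-G^2|\le6rG+2r(G+6r),\qquad\sqrt{\Var Z_j}\le4\bigl(G+2r+\tfrac12\bigr)\le6.08\max\{G,1\}.
\]
Thus $\E Z_j\le0.3$ if $G\le1/2$, and $\E Z_j\ge0.9G^2$ if $G>1$. In both cases the mean lies on the correct side of $0.6$, at distance at least $0.3\max\{G,1\}$. By Chebyshev's inequality, the second criterion errs with probability at most $(6.08/0.3)^2/J<0.05$. The total error probability is at most $0.08+0.01+0.05<1/4$.
\end{proof}

Let $\mathcal E$ be the event that every routine call made by LV-BFDF meets its guarantee in Lemma~\ref{lem:routines} or Proposition~\ref{prop:test}. Conditioning on the past at each call gives $\Prob(\mathcal E)\ge1-\sum_i\delta/(2i^2)\ge1-\delta$. The rest of the argument is deterministic on $\mathcal E$.

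Call a point \emph{good} if $\|\nabla f^h\|>1/4$ there and~\eqref{eq:aligned} holds. The next lemma shows that the search ends near a point that is not good.

\begin{lemma}\label{lem:search}
Suppose that $\mathcal E$ holds and $f^h(\bX_k)\le f^h(\bx_0)$. The search in iteration $k$ ends after $\mcO(\log(2K/\gamma))$ calls to \textsc{Value} and at most $p(2t_k+1)$ LF steps. Moreover,
\begin{equation}\label{eq:progress}
f^h(\bX_k^s)\le f^h(\bX_k)-\kappa t_k,
\end{equation}
and the LF path contains a point $\bY^*_k$ that is not good and satisfies
\[
\|\bY_k^*-\bX_k^s\|\le1/16,\qquad f^h(\bY_k^*)\le f^h(\bX_k^s).
\]
\end{lemma}

\begin{proof}
If $t\ge1$ passes, then $f^h(\bW_t)\le f^h(\bW_0)-2\kappa t+\kappa\le f^h(\bW_0)-\kappa t$. So no index above $K/\kappa$ passes, and the search ends after logarithmically many checks. The index $t_k$ passes, which gives~\eqref{eq:progress}. The largest index examined is at most $2t_k+1$.

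Suppose that $\bY_i$ is good. Let $\bu$ be the unit vector along $\nabla f^h(\bY_i)$, and put $A=\max\{\|\nabla f^\ell(\bY_i)\|,1/4\}$. The error of $\bG_i$ is at most $\gamma/16\le\gamma A/4$. Hence $\ip{\bG_i}{\bu}\ge3\gamma A/4$ and $\|\bG_i\|\le5A/4$, so that
\begin{equation}\label{eq:direction}
\ip{\nabla f^h(\bY_i)}{\bG_i/\|\bG_i\|}\ge\tfrac\gamma2\|\nabla f^h(\bY_i)\|\ge\tfrac\gamma8 .
\end{equation}
Since $\beta\le\gamma/8$, the step from $\bY_i$ decreases $f^h$ by at least $\beta\gamma/8-\beta^2/2\ge\beta\gamma/16$. Thus $p$ consecutive steps from good points decrease $f^h$ by at least $\gamma/256=4\kappa$.

The index $t_k$ passes and $t_k+1$ does not. Therefore $\widetilde F_{t_k+1}>\widetilde F_{t_k}-2\kappa$, and $f^h(\bW_{t_k+1})>f^h(\bW_{t_k})-3\kappa$. So one of the points $\bY_{pt_k},\dots,\bY_{pt_k+p-1}$ is not good. Let $\bY_k^*$ be the first such point. The steps from $\bX_k^s$ to $\bY_k^*$ all decrease $f^h$, and their total length is at most $p\beta=1/16$.
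\end{proof}

We next charge each HF step to a misleading point.

\begin{lemma}\label{lem:charge}
On $\mathcal E$, the solver takes at most $12m$ HF steps, and $\sum_kt_k\le K/\kappa$.
\end{lemma}

\begin{proof}
Suppose that $f^h(\bX_k)\le f^h(\bx_0)$ and that the test rejects $\bX_k^s$. Then $G=\|\nabla f^h(\bX_k^s)\|>1/2$, so $\|\nabla f^h(\bY_k^*)\|>1/2-1/16>1/4$. The point $\bY_k^*$ is not good, and $f^h(\bY_k^*)\le f^h(\bx_0)$. It is therefore misleading.

The gradient estimate in Step~\ref{step:hf} has error at most $1/8$, so smoothness gives
\[
f^h(\bX_{k+1})\le f^h(\bX_k^s)-\frac{G^2}2+\frac1{128},\qquad f^h(\bY_k^*)\ge f^h(\bX_k^s)-\frac G{16}-\frac1{512}.
\]
As $G>1/2$, it follows that $f^h(\bY_k^*)-f^h(\bX_{k+1})\ge43/512>1/12$. In particular, $f^h(\bX_{k+1})<f^h(\bX_k^s)\le f^h(\bx_0)$. By induction, Lemma~\ref{lem:search} applies at every iteration, and
\[
f^h(\bY^*_{k+1})\le f^h(\bX_{k+1})<f^h(\bY_k^*)-1/12 .
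\]
An interval of length one thus contains at most $12$ of the values $f^h(\bY_k^*)$. The values that belong to rejected candidates are covered by $m$ such intervals, which proves the first claim. Summing~\eqref{eq:progress} proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on $\mathcal E$. By Lemma~\ref{lem:charge}, the solver stops within $12m+1$ iterations. The point it returns was accepted by the test, and so is stationary to the required tolerance.

Since $m\le2K$, the number of LF steps is at most $p(2K/\kappa+12m+1)=\mcO(K/\gamma^2)$. The total number of routine calls is polynomial in $K/\gamma$, so every call has $\log(2/\delta')=\mcO(\Lambda)$.

In each iteration, the calls to \textsc{Value} have total size $\gamma^{-2}\Lambda^2$ and the test has size $d\Lambda^2$. Each HF step has size $d^2\Lambda$. This proves the HF bound. These routines make $\mcO(\gamma^{-2}d^2K\Lambda^2U^\ell)$ LF calls. Each LF step makes $\mcO(d^2\gamma^{-4}\Lambda U^\ell)$ further LF calls, which proves the LF bound.
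\end{proof}

\begin{remark}[a trusted LF model]
If $m=0$, then $\bY_0^*$ is not misleading, so $\|\nabla f^h(\bX_0^s)\|\le5\eps/16$. A solver that is \emph{promised} $m=0$ can skip the test and use only $\widetilde{\mcO}(\gamma^{-2}U^h)$ HF calls. The factor $d$ in Theorem~\ref{thm:instance} is thus caused by the absence of that promise.
\end{remark}

\begin{remark}[other directions]
The HF bound uses the LF steps only through~\eqref{eq:direction}. It holds for any direction rule $\bu(\bx)$ with $\|\bu(\bx)\|\le1$ that needs no HF calls, if alignment is redefined as $\ip{\nabla f^h}{\bu}\ge\frac\gamma2\|\nabla f^h\|$. For example, suppose that the LF model gives only the correct \emph{signs} of the partial derivatives of $f^h$. The sign vector divided by $\sqrt d$ is then aligned with $\gamma=d^{-1/2}$, and $\widetilde{\mcO}(dU^h)$ HF calls suffice.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:instance}}
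We perturb $f^h$ by a random function that has small values, but a large gradient, at any given point. Let $A=1024$ and $\nu=\sqrt{d/(2A)}$. For $\bth$ uniform on $[0,2\pi)^d$, define
\[
H_{\bth}(\bx)=\frac Ad\sum_{i=1}^d\cos(\nu x_i+\theta_i).
\]
Then $|H_{\bth}|\le A$ and $\|\nabla^2H_{\bth}\|\le1/2$. By the slack in the hypothesis, $(f^h+H_{\bth},f^\ell)$ is a problem for every $\bth$.

\begin{lemma}\label{lem:perturb}
For every $\bx$, we have $\E H_{\bth}(\bx)^2=A^2/(2d)$ and $\Prob\{\|\nabla H_{\bth}(\bx)\|>2\}\ge3/4$.
\end{lemma}

\begin{proof}
The phases $\nu x_i+\theta_i$ are independent and uniform modulo $2\pi$, which gives the first claim. Next, $\|\nabla H_{\bth}(\bx)\|^2=(512/d)\sum_i\sin^2(\nu x_i+\theta_i)$. If this is at most $4$, then at least half of the sines have absolute value at most $1/8$. Each sine does so with probability $(2/\pi)\arcsin(1/8)\le1/8$. Markov's inequality bounds the probability of this event by $1/4$.
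\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
All these problems share $f^\ell$, so LF calls can be simulated and treated as internal randomness of the solver. An HF call at $\bx$ is equivalent to observing the HF function at $\bx$ with noise $\tau Z_2$, together with the independent variable $Z_1$.

Halt the solver without output if it requests more than $N$ HF calls. Let $\Prob_0$ and $\Prob_{\bth}$ be the laws of the resulting run on the given problem and on the perturbed one. If $\bx_1,\bx_2,\dots$ are the points of the HF calls, the chain rule gives
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_{\bth})=\frac1{2\tau^2}\,\E_0\sum_tH_{\bth}(\bx_t)^2 .
\]
The law $\Prob_0$ does not involve $\bth$. By Lemma~\ref{lem:perturb}, the average of this divergence over $\bth$ is at most $NA^2/(4d\tau^2)$.

Let $\mathcal A_{\bth}$ be the event that the run returns a point $\hat\bx$ with $\|\nabla f^h(\hat\bx)\|\le1$ and $\|\nabla H_{\bth}(\hat\bx)\|>2$. Such a point is a wrong answer for the perturbed problem, so soundness gives $\Prob_{\bth}(\mathcal A_{\bth})\le\delta$. Since $N$ calls suffice, Lemma~\ref{lem:perturb} shows that the average of $\Prob_0(\mathcal A_{\bth})$ is at least $\frac23\cdot\frac34=\frac12$. Averaging Lemma~\ref{lem:std}(e) over $\bth$ and using $\delta\le1/16$, we obtain
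\[
\frac{NA^2}{4d\tau^2}\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .
\]
This is the claimed bound, because $A^2=2^{20}$ and $\tau^2=U^h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:harm}}
We use a randomly rotated chain, as in~\cite{carmon2020,arjevani2023}, and attach a \emph{lock} to each link. The next direction of the chain stays invisible until a second block of variables is close to a hidden key. Finding a key is a noisy linear estimation problem, and it costs order $d^2U^h$ calls for the same reason as in~\cite{shamir2013}. Removing the locks changes the function by a bounded amount, and this will give the LF function in part (b).

Fix a smooth nonincreasing function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Set
\[
B=\sup|\omega'|\ge2,\qquad a=\frac1{256B},\qquad R=4B+6 .
\]
Let $D=\lfloor d/2\rfloor$ and $1\le T\le D/2$, and write points as $(\by,\bz)\in\R^{d-D}\times\R^D$. An instance consists of orthonormal vectors $\bv_1,\dots,\bv_T\in\R^{d-D}$ and keys $\bth_1,\dots,\bth_T\in\R^D$. It is \emph{valid} if $\|\bth_k\|\le2$ for all $k$.

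Put $t_0=1$, $t_k=\ip{\bv_k}{\by}$ and $S_k=\sum_{j=1}^{k-1}\omega(t_j)$. Define the chain $P$ and the locks $Q$ by
\begin{align*}
P&=\sum_{k=1}^T\bigl(1-\omega(t_{k-1})\bigr)\varphi(t_k),\\
Q&=\sum_{k=1}^T\omega(S_k)\,\omega(2t_k)\,q_k,\qquad
q_k=\ip{\bth_k}{\bz}\,\omega(\|\bz\|/R)+4a\,t_k\,\omega(|t_k|)\,\omega(4\|\bz-\bth_k\|).
\end{align*}
Here $\varphi$ is a fixed smooth nondecreasing function that vanishes on $(-\infty,a]$, has $\varphi'\ge M$ on $[2a,1]$, and is constant on $[2,\infty)$. With $\rho=C_2\sqrt T$ and $\zeta(\by)=\omega(\|\by\|/(2\rho))$, set
\[
f_0=\tfrac12\|\by\|^2+\tfrac12\|\bz\|^2-\zeta P,\qquad f=f_0-\zeta Q .
\]
The absolute constants $M$ and $C_2$ are chosen in the proof of the first lemma below.

\begin{lemma}\label{lem:geometry}
There is an absolute constant $L_0$ such that every valid instance has the following properties.
\begin{enumerate}
\item[(a)] The gradients of $f$ and $f_0$ are $L_0$-Lipschitz, $\sup|f-f_0|\le L_0$, and $f(\bm0)-\inf f\le L_0T$.
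\item[(b)] If $\|\by\|\ge\rho$ or $t_T<1$, then $\|\nabla f(\by,\bz)\|\ge2a$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

For the second lemma we consider two kinds of queries. A \emph{free query} returns the exact value of $f_0$. A \emph{paid query} returns that value together with $f+sZ$, where $Z$ is an independent standard normal variable.

\begin{lemma}\label{lem:information}
Let $n=\lfloor s^2D^2/(2R^2)\rfloor\ge1$, and suppose that $D\ge C_3T\log(2T(Tn+N'))$ for a sufficiently large absolute constant $C_3$. Consider any procedure that makes fewer than $Tn$ paid queries and at most $N'$ free queries. On some valid instance, it returns a point with $\|\nabla f\|<2a$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:information}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
Let $\lambda=L_0/a$ and $A=L_0/a^2$, and set $f^h(\bx)=Af(\bx/\lambda)$. By Lemma~\ref{lem:geometry}, $\nabla f^h$ is $1$-Lipschitz and the initial gap is at most $AL_0T$. Moreover, $\|\nabla f^h(\bx)\|\le1$ is equivalent to $\|\nabla f(\bx/\lambda)\|\le a$.

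Take $m_0=\max\{2048,AL_0\}$ and $T=\lfloor m/(AL_0)\rfloor\ge m/(2AL_0)$. The gap is then at most $m\le K$. The values of $f^h$ at misleading points lie in an interval of length $m$, so the harm is at most $m$ for any $f^\ell$.

For (a), take $f^\ell=0$. LF calls can be simulated without queries, and an HF call can be simulated by one paid query with $s=\tau/A$. Since $\tau\ge1$ and $d$ is large, we have $n\ge1$, and $n$ is of order $d^2U^h$. Hence $Tn>c_0md^2U^h$ for a sufficiently small $c_0$. Also $\log(2T^2n)=\mcO(\log(2dU^h))$, so for large $C$ the dimension conditions of the construction and of Lemma~\ref{lem:information} hold with $N'=0$. Applying that lemma to the solver, halted when it exceeds its budget, proves (a).

For (b), take $f^\ell(\bx)=Af_0(\bx/\lambda)$. Its gradient is $1$-Lipschitz, and $\sup|f^h-f^\ell|\le AL_0$. An LF call is simulated by a free query and an HF call by a paid query, with the solver's simulator drawing $Z_1$ itself. Lemma~\ref{lem:information} applies with $N'=N^\ell$.

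For (c), take $f^\ell=f^h$ and $T=\lfloor K/(AL_0)\rfloor$. The harm is zero. Since $c=1$, an HF call returns the result of an LF call together with that result plus the independent noise $\tau Z_2$. A call of either kind is therefore simulated by one paid query with $s=\sigma/A$. Lemma~\ref{lem:information} applies as in (a), with $K$ and $U^\ell$ in place of $m$ and $U^h$.
\end{proof}

\section{Conclusion}
For smooth problems with noise that is independent across calls, the HF cost of using an untrusted LF model is at most about $(d+md^2)U^h$. Order $dU^h$ calls confirm the answer, and order $d^2U^h$ calls repair each level at which the model misleads. Both terms are necessary under the conditions of Theorems~\ref{thm:instance} and~\ref{thm:harm}. The results also support the observation in~\cite{ha2024bf} that agreement of function values is a poor measure of usefulness. A weakly aligned LF gradient gives the full HF saving, whereas an LF function that is uniformly accurate to $\mcO(\eps^2/L)$ may give no help with the search.

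Several points remain open. Our bounds leave a gap between $d$ and $d^2$ when $1\le m<m_0$, and the lower bound in $m$ requires high dimension. The LF bound in~\eqref{eq:upper} is matched only for fixed $\gamma$. The solver assumes that $L$ and the noise parameters are known. Its constants were chosen to keep the proofs short, and we have not tested it numerically.

\appendix

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
The $\bv_k$ are orthonormal, so bounds on derivatives with respect to $(t_1,\dots,t_T,\bz)$ carry over to $(\by,\bz)$.

\emph{The locks.} At a given point, let $k$ be the first index with $t_k<1/2$. For $j<k$, the factor $\omega(2t_j)$ vanishes with all its derivatives. For $j>k$ we have $S_j\ge1$, and the same is true of $\omega(S_j)$. So only the $k$th term contributes to $Q$ and its derivatives. If there is no such index, no term contributes.

The function $q_k$ and its first two derivatives are bounded by absolute constants. A nonnegative function with $|\omega''|\le B'$ satisfies $(\omega')^2\le2B'\omega$. Hence $\|\nabla S_k\|^2\le2B'$ wherever $S_k\le1$. The Hessian of $S_k$ in the variables $t_j$ is diagonal, with entries bounded by $B'$. So the first two derivatives of $\omega(S_k)$ are also bounded by absolute constants. Therefore
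\[
|Q|,\ \|\nabla Q\|,\ \|\nabla^2Q\|\le C_Q
\]
for an absolute constant $C_Q$ that does not involve $\varphi$. We now fix $M=C_Q+2$, and then fix $\varphi$.

\emph{Part (a).} The Hessian of $P$ in the variables $t_j$ is tridiagonal with bounded entries. Thus, for $V\in\{P,P+Q\}$ and an absolute constant $C_1$,
\[
|V|\le C_1T,\qquad\|\nabla V\|\le C_1\sqrt T,\qquad\|\nabla^2V\|\le C_1 .
\]
Also $\|\nabla\zeta\|\le B/(2\rho)$ and $\|\nabla^2\zeta\|=\mcO(\rho^{-2})$. Choose $C_2\ge1$ so large that
\begin{equation}\label{eq:radius}
\rho-C_1\sqrt T-\frac{BC_1T}{2\rho}\ge1\qquad\text{for all }T\ge1 .
\end{equation}
The product rule gives $\|\nabla^2(\zeta V)\|=\mcO(1+\sqrt T/\rho+T/\rho^2)=\mcO(1)$. Finally, $|f-f_0|\le C_Q$, $f(\bm0)=0$ and $f\ge-C_1T$. This proves (a).

\emph{Part (b).} If $\|\by\|\ge\rho$, then $\|\nabla_{\by}f\|\ge1$ by~\eqref{eq:radius}. Otherwise $\zeta=1$ near the point, and we let $k$ be the first index with $t_k<1$. Write $\partial_k$ for the derivative in the direction $\bv_k$. Since $\omega(t_{k-1})=0$, $\omega'\le0$ and $\varphi\ge0$,
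\begin{equation}\label{eq:front}
\partial_kf\le t_k-\varphi'(t_k)-\partial_kQ .
\end{equation}
If $t_k\ge2a$, this gives $\partial_kf\le1-M+C_Q=-1$. If $t_k<2a$, then $S_k=0$, and $Q=q_k$ near the point. We distinguish two cases.

Suppose that $\|\bz-\bth_k\|>1/8$. The $\bz$-gradient of $\frac12\|\bz\|^2-\ip{\bth_k}{\bz}\omega(\|\bz\|/R)$ equals $\bz-\bth_k$ when $\|\bz\|\le R/2$. When $\|\bz\|>R/2$, its norm is at least $R/2-2(1+B)=1$. The second term of $q_k$ has a $\bz$-gradient of norm at most $16aB=1/16$. Hence $\|\nabla_{\bz}f\|\ge1/16\ge2a$.

Suppose that $\|\bz-\bth_k\|\le1/8$, so that $\omega(4\|\bz-\bth_k\|)=1$. If $t_k\ge-1/2$, then $\partial_kQ=4a$, and~\eqref{eq:front} gives $\partial_kf\le-2a$. If $t_k<-1/2$, then $|\partial_kQ|\le4a(1+B)\le1/4$, and~\eqref{eq:front} gives $\partial_kf\le-1/4$. This proves (b). \qed

\section{Proof of Lemma~\ref{lem:information}}\label{app:information}
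Draw $\bv_1,\dots,\bv_T$ as a uniformly random orthonormal system. Independently, draw the keys from $\mathcal N(\bm0,\mathsf I/D)$. Since $\Prob\{\|\bth_k\|>2\}\le(4e^{-3})^{D/2}$, the instance is valid with probability at least $1/2$ when $C_3$ is large.

We treat the returned point as one last query, so there are at most $\bar N=Tn+N'$ queries. A query belongs to \emph{block} $k\in\{1,\dots,T\}$ if the number of earlier paid queries lies in $[(k-1)n,kn)$. A query $(\by,\bz)$ in block $k$ is \emph{lucky} if
\[
\text{(i) }\ \|\by\|<2\rho\ \text{ and }\ t_j>a\ \text{ for some }j\ge k,\qquad\text{or}\qquad\text{(ii) }\ \|\bz-\bth_k\|<1/4 .
\]

\emph{A reference run.} Let $P^{(k)}$ and $Q^{(k)}$ be the sums of the first $k-1$ terms of $P$ and $Q$. Define
\begin{align*}
f_0^{(k)}&=\tfrac12\|\by\|^2+\tfrac12\|\bz\|^2-\zeta P^{(k)},\\
f^{(k)}&=f_0^{(k)}-\zeta Q^{(k)}-\ip{\bth_k}{\bw},\qquad\bw=\zeta(\by)\,\omega(S_k)\,\omega(\|\bz\|/R)\,\bz .
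\end{align*}
The quantities $f_0^{(k)}$, $Q^{(k)}$ and $\bw$ depend on the instance only through $\bv_j$ and $\bth_j$ for $j<k$. Also $\|\bw\|\le R$.

At a query in block $k$ that is not lucky, $f_0=f_0^{(k)}$ and $f=f^{(k)}$. This is clear if $\|\by\|\ge2\rho$. Otherwise $t_j\le a$ for all $j\ge k$. Then $\varphi(t_j)=0$ for $j\ge k$, $\omega(S_j)=0$ for $j>k$, and $\omega(2t_k)=1$. The second term of $q_k$ vanishes because (ii) fails.

In the \emph{reference run}, the queries of block $k$ are answered with $f_0^{(k)}$ and $f^{(k)}$. It uses the same noise variables and the same internal randomness as the true run. If the reference run has no lucky query, the two runs coincide by induction. The returned point then has $\|\by\|\ge2\rho$ or $t_T\le a$. On a valid instance, Lemma~\ref{lem:geometry}(b) gives $\|\nabla f\|\ge2a$ there. It remains to bound the probability of a lucky query in the reference run.

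\emph{The probability of a lucky query.} Fix $k$ and $i\le\bar N$, and consider the $i$th query of block $k$, if there is one. Condition on the internal randomness, on $\bv_j$ and $\bth_j$ for $j<k$, and on all earlier answers. This determines the query $(\by,\bz)$.

The earlier answers do not involve $\bv_j$ for $j\ge k$. Each such $\bv_j$ is therefore uniform on the unit sphere of a subspace of dimension at least $D/2$. By Lemma~\ref{lem:std}(b), event (i) has conditional probability at most
\[
T\exp\Bigl(-\frac{Da^2}{16\rho^2}\Bigr)=T\exp\Bigl(-\frac{a^2}{16C_2^2}\cdot\frac DT\Bigr).
\]

The key $\bth_k$ has entered only through fewer than $n$ noisy linear measurements, with adaptively chosen vectors $\bw$. Its conditional law is thus Gaussian with precision matrix $D\mathsf I+s^{-2}\sum\bw\bw^\top$. The second summand has trace at most $nR^2/s^2\le D^2/2$, so at most $D/2$ of its eigenvalues exceed $D$. Consequently, $\bth_k$ has at least $D/2$ independent orthogonal coordinates with conditional variance at least $1/(2D)$.

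A normal variable $X$ with any mean and with variance at least $1/(2D)$ satisfies $\E e^{-DX^2}\le2^{-1/2}$. By Markov's inequality, event (ii) has conditional probability at most
\[
e^{D/16}\,\E e^{-D\|\bth_k-\bz\|^2}\le e^{D/16}\,2^{-D/4}\le e^{-D/10}.
\]

A union bound over the $T\bar N$ pairs $(k,i)$ shows that, for large $C_3$, a lucky query occurs with probability at most $1/8$. So with probability at most $1/8$, the instance is valid and the procedure returns a point with $\|\nabla f\|<2a$. Valid instances have probability at least $1/2$. On at least one of them, the procedure returns such a point with probability at most $1/4$. \qed

\begin{thebibliography}{99}
\small
\bibitem{alexandrov1998} N.~M. Alexandrov, J.~E. Dennis, R.~M. Lewis, and V.~Torczon. A trust-region framework for managing the use of approximation models in optimization. \emph{Structural Optimization}, 15, 1998.
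\bibitem{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{ball1997} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{chamberlain1982} R.~M. Chamberlain, M.~J.~D. Powell, C.~Lemar\'echal, and H.~C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. \emph{Mathematical Programming Study}, 16, 1982.
\bibitem{chayti2022} E.~M. Chayti and S.~P. Karimireddy. Optimization with access to auxiliary information. arXiv:2206.00395, 2022.
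\bibitem{cheng2025} N.~Cheng, A.~Doostan, and S.~Becker. Stochastic subspace descent accelerated via bi-fidelity line search. arXiv:2505.00162, 2025.
\bibitem{cheng2021} S.~Cheng, G.~Wu, and J.~Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In \emph{NeurIPS}, 2021.
\bibitem{chewi2023} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513, 2022.
\bibitem{montbrun2023} \'E.~de Montbrun and S.~Gerchinovitz. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978, 2023.
\bibitem{dzahini2026} J.~Dzahini, S.~Shashaani, and C.~Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I: common random numbers meet supermartingales. arXiv:2611.10296, 2026.
\bibitem{ha2024bf} Y.~Ha and J.~Mueller. Adaptive sampling-based bi-fidelity stochastic trust region method for derivative-free stochastic optimization. arXiv:2408.04625, 2024.
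\bibitem{ha2025mf} Y.~Ha and J.~Mueller. Multi-fidelity stochastic trust region method with adaptive sampling. arXiv:2508.03901, 2025.
\bibitem{ha2024complexity} Y.~Ha, S.~Shashaani, and R.~Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.
\bibitem{kaufmann2016} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{kong2018} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem{kozak2023} D.~Kozak, C.~Molinari, L.~Rosasco, L.~Tenorio, and S.~Villa. Zeroth-order optimization with orthogonal random directions. \emph{Mathematical Programming}, 199, 2023.
\bibitem{ledoux2001} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
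\bibitem{lykouris2021} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68, 2021.
\bibitem{mikkola2023} P.~Mikkola, J.~Martinelli, L.~Filstroff, and S.~Kaski. Multi-fidelity Bayesian optimization with unreliable information sources. In \emph{AISTATS}, 2023.
\bibitem{nemirovski1983} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{peherstorfer2016} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. \emph{SIAM Journal on Scientific Computing}, 38, 2016.
\bibitem{shamir2013} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013.
\bibitem{shashaani2018} S.~Shashaani, F.~S. Hashemi, and R.~Pasupathy. ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. \emph{SIAM Journal on Optimization}, 28, 2018.
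\bibitem{woodworth2023} B.~Woodworth, K.~Mishchenko, and F.~Bach. Two losses are better than one: Faster optimization using a cheaper proxy. arXiv:2302.03542, 2023.
\bibitem{xia2026} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\end{thebibliography}

\end{document}
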